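# SP-Shapley: Dataset Valuation at Constant Training Cost under Overlap and Variance Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much training is needed to estimate the Shapley values of $I$ dataset owners when the learner is a black box. We give conditions under which this cost, measured in full trainings, does not grow with $I$. The learner's score lies in $[0,1]$ and has variance at most $\sigma^2/m$ on Poisson samples of mean size $m$ from mixtures of the owners' distributions. Each of these distributions has density at most $\kappa$ with respect to the pooled one, and their pairwise overlaps are known. The datasets are Poisson samples whose mean sizes are at most a constant times their average, and this average is at least of order $\sigma^2\varepsilon^{-2}\log^2 I$. No smoothness, monotonicity or bound on the dimension is assumed. Then all the values can be estimated to total error $\varepsilon$ at the cost of $O(\kappa^2\sigma^6/\varepsilon^6)$ full trainings. This improves to $O(\kappa^2\sigma^4/\varepsilon^4)$ once $I$ is exponentially large in a power of $\kappa\sigma/\varepsilon$. For $\kappa\ge2$, small $\varepsilon$ and $I$ above an absolute constant, we prove a lower bound of order $\min\{I,\kappa^2\sigma^4/\varepsilon^4\}$. The large-market rate is therefore optimal, and at fixed accuracy a cost sublinear in $I$ can be guaranteed exactly when $\kappa=o(\sqrt I)$.

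## 1 Introduction

When several parties pool their data to train a model, they must agree on what each dataset was worth. The Shapley value [16] is the standard answer [5, 8], and the main obstacle to using it is retraining. General-purpose estimators [8, 10, 13] call for at least order $I$ evaluations of large coalitions, where $I$ is the number of owners. Valuing the data then costs at least order $I$ times more than training the model.

Garrido-Lucero, Heymann, Vono, Loiseau and Perchet [4] asked whether the structure of dataset valuation allows one to beat generic Monte Carlo methods. Their proxy, DU-Shapley, rests on the observation that a learner sees only a pool of points. It replaces random coalitions by random subsamples of that pool, and uses order $I^2$ trainings to value all owners. Its guarantees concern utilities built from scalar summaries of a coalition, such as its number of points. The error bound is of order $(\log I)/I$ per owner, whereas the average value of an owner is at most $1/I$ for a score in $[0,1]$.

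Two recent works go further under smoothness assumptions. Tamine et al. [17] treat utilities with a Lipschitz gradient in a kernel mean embedding. They identify each value up to $O(1/I)$, which corresponds to a total error of order one. Liu et al. [11] value individual points with few model fits, for differentiable learning procedures whose derivatives are available. To our knowledge, no previous result gives small total error at a cost sublinear in $I$ for black-box learners and nonparametric heterogeneous data.

**Contributions.** We measure cost by the total number of points trained on, in units of the whole pool. We work under two assumptions, stated in Section 2. The first bounds the relative sizes of the datasets, and bounds the owners' density ratios by $\kappa$. The second says that the score has variance at most $\sigma^2/m$ at sample size $m$.

1. We prove that coalitions of more than about $K$ owners pay everyone according to one price function on the data space. The total error is of order $\sigma\sqrt\kappa K^{-1/4}$, plus a sampling term (Theorem 1). The bound is dimension-free and needs no differentiability.

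2. We introduce SP-Shapley, which uses the matrix of overlaps between the owners' distributions. If the average dataset has at least order $\sigma^2\varepsilon^{-2}\log^2 I$ points, it reaches total error $\varepsilon$ at a cost independent of $I$ (Theorem 2). Sizes are Poisson in our model. Fixed sizes are covered under a sub-Gaussian assumption and for larger datasets (Corollary 3).

3. We prove a lower bound for all adaptive procedures, for $\kappa\ge2$ and small $\varepsilon$ (Theorem 4). It matches the upper bound up to a constant in very large markets. At fixed accuracy it matches in $\kappa$ throughout the range $\kappa\le\sqrt I$.

**Additional Related Work.** Linear prices go back to the diagonal formula of Aumann and Shapley [1] for smooth games. Neyman [14] removed smoothness for games that depend on one additive weight. Watson et al. [20] use stability to concentrate computation on small coalitions, and Covert et al. [3] share noisy value estimates between similar points. Our estimator combines Owen's integral [15], the sample reuse of Wang and Jia [19], and a multilevel allocation [6]. For equal sizes, our overlap matrix is a multiple of the one used by Han and Niles-Weed [7] for permutation mixtures. The entropy bound behind Corollary 3 is an elementary relative of results in [7, 18]. Lemma 1 is a Cramér–Rao argument, Lemma 3 uses a Stein kernel, and Lemma 4 uses Marton's coupling [12].

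## 2 Problem Formulation and Main Concepts

### 2.1 Generic Model

There are $I\ge2$ owners. Owner $i$ has a distribution $p_i$ on a measurable space and a mean size $n_i>0$. Her dataset $D_i$ consists of a Poisson$(n_i)$ number of independent draws from $p_i$, and the datasets are independent. We write

$$n_S=\sum_{i\in S}n_i,\qquad N=n_{[I]},\qquad \bar n=N/I,\qquad \bar p=\frac1N\sum_i n_ip_i .$$

A *score* is a measurable map $U$ from finite multisets of points to $[0,1]$, such as the test accuracy of a trained model. The game to be valued is $u(S)=U(D_S)$, where $D_S$ is the multiset union of the datasets in $S$. Thus we value the data that were actually collected.

For a finite measure $\lambda$ of mass $|\lambda|$, let $\Pi_\lambda$ denote a Poisson sample with intensity $\lambda$.

**H1 (overlap).** There are $\tau,\kappa\ge1$ such that $n_i\le\tau\bar n$ and $p_i\le\kappa\bar p$ for all $i$.

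**H2 (variance).** There is $\sigma\ge1$ such that $\operatorname{Var}U(\Pi_\lambda)\le\sigma^2/|\lambda|$ for every nonzero $\lambda=\sum_ix_in_ip_i$ with $x\in[0,1]^I$.

Throughout, $C$ and $c$ denote positive constants that depend only on $\tau$. Under H1 the distributions may all be different, and may even be linearly independent. For equal sizes, $\kappa=1$ is the homogeneous case, while $\kappa=I$ allows arbitrary distributions.

The following use-cases satisfy H2. The first two are checked with the Poisson Poincaré inequality [9, Chapter 18],

$$\operatorname{Var}U(\Pi_\lambda)\le\int\mathbb E\big[(U(\Pi_\lambda+z)-U(\Pi_\lambda))^2\big]\,\lambda(dz),\tag{1}$$

and the bound $\mathbb E(M+1)^{-2}\le2/m^2$ for $M\sim$ Poisson$(m)$.

**Use-case 1: stable learners.** Suppose that adding a point to $D$ changes the score by at most $b/(|D|+1)$. Then H2 holds with $\sigma^2=\max\{1,2b^2\}$. This covers strongly convex regularized risk minimization scored by a bounded Lipschitz loss [2], including non-differentiable losses.

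**Use-case 2: the regressogram.** As in [4], predict the mean label of each bin. Let labels and predictions lie in $[0,1]$, and let $U$ be one minus the mean squared test error. Suppose the test mass $\pi_b$ of each bin $b$ is at most $\rho\,p_i(b)$ for all $i$. A point added to a bin holding $M$ points changes $U$ by at most $2\pi_b/(M+1)$. The variance is then at most $8\sum_b\pi_b^2/\lambda(b)\le8\rho/|\lambda|$, whatever the number of bins.

**Use-case 3: erratic training.** Perturb a score satisfying H2 by an arbitrary function of size at most $b/\sqrt{|D|+1}$, keeping its values in $[0,1]$. Since $\mathbb E(M+1)^{-1}\le1/m$, H2 still holds with $\sigma+b$. A single point may now move the score by order $|D|^{-1/2}$, so H2 is much weaker than stability.

### 2.2 Shapley Value

For $t\in(0,1)$, let $\xi\in\{0,1\}^I$ have independent Bernoulli$(t)$ coordinates. We identify $\xi$ with a coalition. Owen's formula [15] expresses the vector of Shapley values as

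$$\varphi(u)=\int_0^1\mu_t(u)\,dt,\qquad \mu_t(u)=\frac{\operatorname{Cov}_\xi(\xi,u(\xi))}{t(1-t)}.\tag{2}$$

The $i$-th coordinate of $\mu_t(u)$ is the mean marginal contribution of owner $i$ when each other owner is present with probability $t$.

### 2.3 Accuracy and Training Cost

The values sum to $u([I])-u(\varnothing)\in[-1,1]$, so a useful error per owner must be small compared with $1/I$. For a random vector $X\in\mathbb R^I$ we use the norm

$$\|X\|_*=\big(I\,\mathbb E\|X\|_2^2\big)^{1/2}\ \ge\ \mathbb E\|X\|_1 ,$$

where the expectation covers the data and any randomization. The bound $\|\hat\varphi-\varphi\|_*\le\varepsilon$ says that the root mean square error per owner is at most $\varepsilon/I$.

A *training* is one evaluation of $U$. The *cost* of a procedure is the expected total number of points in the multisets it evaluates, divided by $N$. One training on the whole pool has cost one. Computation that does not call the learner is not counted.

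## 3 Spectrally Projected Shapley Value

We first describe the structure of the values, then define the estimator and state its guarantees. The proofs are in Appendix A.

### 3.1 Insights behind SP-Shapley

Represent each owner by a vector of $L^2(\bar p)$, and define the *overlap matrix* $G$:

$$v_i=\frac{n_i}{\bar n}\frac{dp_i}{d\bar p},\qquad v_S=\sum_{i\in S}v_i,\qquad G_{ij}=\langle v_i,v_j\rangle .$$

The matrix $G$ does not involve the learner. Under label shift it is determined by the sizes and class proportions. Under covariate shift it is determined by the sizes and feature distributions.

A score with small variance cannot react strongly to a small change in the sampling distribution. As a result, the mean utility of a large coalition is close to a Lipschitz function of $v_S$. That function may have kinks at every scale, so a Taylor expansion is not available. The averaging in (2) nevertheless makes the values nearly linear in $v_i$.

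**Theorem 1.** *Assume H1 and H2, and let $\kappa^2\le K<I$. There is a deterministic $g\in L^2(\bar p)$, with $\|g\|\le6\sigma\log(I/K)/N$, such that*

$$\Big\|\int_{K/I}^1\mu_t(u)\,dt-\Big(n_i\int g\,dp_i\Big)_{i\in[I]}\Big\|_*\le C\sigma\Big(\frac{\sqrt\kappa}{K^{1/4}}+\frac{\log I}{\sqrt{\bar n}}\Big).\tag{3}$$

The function $g$ is a price per data point, common to all owners. A payment vector of this form lies close to the leading eigenvectors of $G$, so few of its coordinates in that basis need to be estimated. Small coalitions need not have this structure, but they are cheap to train on.

### 3.2 The Estimator

Fix $\varepsilon\in(0,1]$ and a sufficiently large constant $C_1\ge1$, depending only on $\tau$. Set

$$K=C_1\frac{\kappa^2\sigma^4}{\varepsilon^4},\qquad t_0=\frac{\varepsilon}{4I},\qquad \theta_t=\Big(\frac{\varepsilon}{96\sigma}\Big)^2\sqrt t .$$

Let $t_1=K/I$ if $K\le I/2$, and $t_1=1$ otherwise. For $t\le t_1$, let $P_t$ be the identity. For $t>t_1$, let $P_t$ be the orthogonal projector onto the eigenvectors of $G$ with eigenvalue above $\theta_tI$.

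**Definition (SP-Shapley).** A *probe* at scale $t$ draws two independent Bernoulli$(t)$ coalitions $\xi,\xi'$, trains on both, and returns

$$W_t=\frac{u(\xi)-u(\xi')}{2t(1-t)}\,P_t(\xi-\xi').\tag{4}$$

Draw a Poisson set $\mathcal T\subset(t_0,1)$ of scales, with the intensity $\nu$ specified in Section A.3, and run one independent probe at each scale. The SP-Shapley estimate is $\hat\varphi=\sum_{t\in\mathcal T}W_t/\nu(t)$.

The estimator trains only on unions of the owners' actual datasets. Its other inputs are $G$, $\tau$, $\kappa$, $\sigma$ and $\varepsilon$.

### 3.3 Non-Asymptotic Guarantees

**Theorem 2.** *Assume H1 and H2, let $G$ be known, and let $\varepsilon\in(0,1]$. Suppose that, for a sufficiently large $C$,*

$$\bar n\ge C\sigma^2\varepsilon^{-2}\log^2I.\tag{5}$$

*(i) SP-Shapley satisfies $\|\hat\varphi-\varphi(u)\|_*\le\varepsilon$ and has cost at most $C\kappa^2\sigma^6/\varepsilon^6$.*

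*(ii) If moreover $I\ge I_\star:=K^2(9K)^{4K^2}$, then a variant with different probes at the scales $t\le t_1$ has the same accuracy and cost at most $C\kappa^2\sigma^4/\varepsilon^4$.*

Part (i) tolerates an inexact overlap matrix. Let $\hat G$ be a fixed positive semidefinite matrix with $\hat G_{ii}\le\tau^2\kappa$ and $G\preceq\hat G+\gamma I\cdot\mathrm{Id}$. Using $\hat G$ in place of $G$ preserves the cost bound and adds at most $6\sigma\sqrt\gamma\log I$ to the error.

In [4], dataset sizes are deterministic. That model is covered when H2 is strengthened to a sub-Gaussian bound.

**Corollary 3.** *Assume H1, and assume that for the measures $\lambda$ in H2,*

$$\mathbb E\exp\big(|\lambda|\,(U(\Pi_\lambda)-\mathbb EU(\Pi_\lambda))^2/\sigma^2\big)\le e .$$

*Let each $D_i$ consist of exactly $n_i$ independent draws from $p_i$, and suppose that $n_*:=\bar n/(\kappa\log(eN))\ge1$. Then Theorems 1 and 2 hold with $n_*$ in place of $\bar n$ in (3) and (5).*

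## 4 Complexity of Valuing All Owners

We now allow any randomized adaptive procedure. It may know the distributions, see the data, and evaluate $U$ exactly on arbitrary multisets, including synthetic ones.

**Theorem 4.** *There are absolute constants $c_0,c_1>0$ and $I_0$ with the following property. Let $\kappa\ge2$, $\sigma\ge1$, $0<\varepsilon\le c_0$ and $I\ge I_0$, and put*

$$k=\min\{I/4,\ c_1\kappa^2\sigma^4/\varepsilon^4\}.$$

*There are distributions $p_1,\dots,p_I$ such that, for every sufficiently large common mean size $n$, H1 holds with $\tau=1$ and the following is true. Suppose a procedure achieves $\mathbb E\|\hat\varphi-\varphi(u)\|_1\le\varepsilon$ for every score satisfying H2. Then for some such score, its expected number of trainings on at least $kn$ points is at least $I/4$. In particular, its cost is at least $k/4$.*

Consider the minimax cost over all markets and scores satisfying H1, H2 and (5), with $\tau$ fixed and parameters as in Theorem 4. Theorems 2 and 4 give two conclusions.

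- For $I\ge I_\star$, the minimax cost is $\Theta(\kappa^2\sigma^4/\varepsilon^4)$.
- For fixed $\sigma$ and $\varepsilon$, and every $I\ge I_0$, it is $\Theta(\kappa^2)$ when $\kappa\le\sqrt I$, and $\Omega(I)$ when $\kappa\ge\sqrt I$.

## 5 Conclusion

Under bounded overlap and a variance bound on the score, and with datasets of at least polylogarithmic average size, valuing all owners costs a constant multiple of training the model once. The constant is quadratic in the heterogeneity $\kappa$, and this dependence is optimal.

**Limitations.** The method needs the overlap matrix or an approximation of it, and we do not study how to estimate it. Our bounds count training points. The estimator still makes many small trainings, which matters if each call has a large fixed overhead. The constants are not optimized, and we report no experiments. For $I<I_\star$, a factor $\sigma^2/\varepsilon^2$ remains between the bound of Theorem 2(i) and the rate $\kappa^2\sigma^4/\varepsilon^4$.

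## References

[1] R. J. Aumann and L. S. Shapley. *Values of Non-Atomic Games*. Princeton University Press, 1974.

[2] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

[3] I. Covert, C. Kim, S.-I. Lee, J. Zou and T. Hashimoto. Stochastic amortization: a unified approach to accelerate feature and data attribution. *NeurIPS*, 2024.

[4] F. Garrido-Lucero, B. Heymann, M. Vono, P. Loiseau and V. Perchet. DU-Shapley: a Shapley value proxy for efficient dataset valuation. *NeurIPS*, 2024. arXiv:2306.02071.

[5] A. Ghorbani and J. Zou. Data Shapley: equitable valuation of data for machine learning. *ICML*, 2019.

[6] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

[7] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

[8] R. Jia et al. Towards efficient data valuation based on the Shapley value. *AISTATS*, 2019.

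[9] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[10] W. Li and Y. Yu. One sample fits all: approximating all probabilistic values simultaneously and efficiently. *NeurIPS*, 2024.

[11] Z. Liu, K. Lee, Y. Zhang and W. Tang. Shapley density: a population approach to data valuation. arXiv:2612.09480, 2026.

[12] K. Marton. A measure concentration inequality for contracting Markov chains. *GAFA*, 1996.

[13] C. Musco and R. T. Witter. Provably accurate Shapley value estimation via leverage score sampling. *ICLR*, 2025.

[14] A. Neyman. Renewal theory for sampling without replacement. *Annals of Probability*, 1982.

[15] G. Owen. Multilinear extensions of games. *Management Science*, 1972.

[16] L. S. Shapley. A value for $n$-person games. In *Contributions to the Theory of Games II*, 1953.

[17] M. Tamine, B. Heymann, M. Vono and P. Loiseau. An asymptotic analysis of the Shapley value for dataset valuation. arXiv:2607.03374, 2026.

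[18] J. Tang and Y. Polyanskiy. Capacity of noisy permutation channels. *IEEE Transactions on Information Theory*, 2023.

[19] J. T. Wang and R. Jia. Data Banzhaf: a robust data valuation framework for machine learning. *AISTATS*, 2023.

[20] L. Watson et al. Accelerated Shapley value approximation for data evaluation. arXiv:2311.05346, 2023.

## A Missing Proofs

In Sections A.1–A.4 we write $k=tI$, $s=t(1-t)$, $\bar u(S)=\mathbb E\,u(S)$ and $V^\top g=(\langle g,v_i\rangle)_{i\in[I]}$. The norms $\|\cdot\|_{L^q}$ are taken over the random coalitions. Assumption H1 gives

$$\sum_iv_i=I,\qquad0\le v_i\le\tau\kappa,\qquad\|v_i\|^2\le a^2:=\tau^2\kappa,\qquad\|G\|_{\rm op}\le\tau I.\tag{6}$$

The last bound holds because $G$ is symmetric with nonnegative entries and row sums $In_i/\bar n$.

We also use Bessel's inequality. If $Y_1,\dots,Y_I$ are independent and centered with variances at most $b$, and $X$ is a random vector in a Hilbert space, then

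$$\sum_i\|\mathbb E[Y_iX]\|^2\le b\,\mathbb E\|X\|^2.\tag{7}$$

### A.1 Technical lemmata

**Lemma 1.** *Under H2, any nonempty coalitions $S,T$ satisfy*

$$|\bar u(S)-\bar u(T)|\le4\sigma\sqrt{\frac{\bar n}{\min(n_S,n_T)}}\ \big\|\sqrt{v_S}-\sqrt{v_T}\big\|.$$

*Proof.* For $r\in[0,1]$, let $v^r=(1-r)v_S+rv_T$, $\lambda^r=\bar nv^r\bar p$ and $m(r)=\mathbb EU(\Pi_{\lambda^r})$. The function $m$ is continuous, since the law of $\Pi_{\lambda^r}$ is continuous in total variation.

Fix $0<r<1$. The function $h=(v_T-v_S)/v^r$, with $0/0=0$, is bounded. The law of $\Pi_{\lambda^{r+\delta}}$ has density $e^{-\delta\int h\,d\lambda^r}\prod_z(1+\delta h(z))$ with respect to that of $\Pi_{\lambda^r}$. Differentiating at $\delta=0$ gives

$$m'(r)=\operatorname{Cov}\Big(U(\Pi_{\lambda^r}),\sum_{z\in\Pi_{\lambda^r}}h(z)\Big).$$

The variance of the sum is

$$\bar n\int\frac{(v_T-v_S)^2}{v^r}\,d\bar p\le\frac{2\bar n\,\|\sqrt{v_S}-\sqrt{v_T}\|^2}{\min(r,1-r)} .$$

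Apply Cauchy–Schwarz and H2, and integrate using $\int_0^1\min(r,1-r)^{-1/2}dr=2\sqrt2$. ∎

**Lemma 2.** *Assume H1 and H2, and let $k\ge1$. There is a deterministic $(6\sigma/k)$-Lipschitz function $F_t:L^2(\bar p)\to[0,1]$ such that, with $f_t(S)=F_t(v_S)$ and $\Delta(S)=\mathbb E_{\rm data}(u(S)-f_t(S))^2$,*

$$\|\Delta(\xi)\|_{L^2}\le C\sigma^2\Big(e^{-ck/\kappa}+\frac1{\bar nk}\Big).\tag{8}$$

*Proof.* By Lemma 1, the map $\sqrt{v_S}\mapsto\bar u(S)$ is $(8\sigma/\sqrt k)$-Lipschitz on the coalitions with $n_S\ge\bar nk/4$. By McShane's extension theorem and truncation, it extends to a function $\Phi:L^2(\bar p)\to[0,1]$ with the same constant. Put

$$F_t(v)=\Phi\big(\sqrt{\max(v,k/2)}\big).$$

The inner map is $(2k)^{-1/2}$-Lipschitz, so $F_t$ is $(6\sigma/k)$-Lipschitz.

Let $\beta(S)=\bar p\{v_S<k/2\}$. If $\beta(S)\le1/2$, then $n_S=\bar n\int v_S\,d\bar p\ge\bar nk/4$. Moreover, taking the maximum with $k/2$ moves $\sqrt{v_S}$ by at most $\sqrt{k\beta(S)/2}$ in norm. Hence

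$$\Delta(S)=\operatorname{Var}u(S)+(\bar u(S)-f_t(S))^2\le\frac{4\sigma^2}{\bar nk}+32\sigma^2\beta(S).$$

If $\beta(S)>1/2$, then $\Delta(S)\le1\le2\beta(S)$.

For almost every $z$, the variable $v_\xi(z)$ is a sum of independent terms in $[0,\tau\kappa]$ and has mean $k$. Chernoff's bound gives $\mathbb E\beta(\xi)\le e^{-k/(8\tau\kappa)}$. Since $\beta^2\le\beta$, this proves (8). ∎

The next two lemmas concern arbitrary vectors $v_1,\dots,v_I$ of norm at most $a$ in a Hilbert space, with Gram matrix $G$. In both, $F$ is $1$-Lipschitz and $f(x)=F(\sum_ix_iv_i)$.

**Lemma 3.** *There is a vector $g$ with $\|g\|\le1$ and $\|\mu_t(f)-V^\top g\|_2\le2a(I/s)^{1/4}$.*

*Proof.* If $Is<1$, take $g=0$. Marginal contributions are at most $a$ in absolute value, and $a\sqrt I\le a(I/s)^{1/4}$.

Suppose now that $Is\ge1$. By restricting $F$ to the span of the $v_i$, mollifying, and using compactness of the unit ball, we may assume that $F$ is smooth. Put $\eta=\sqrt{s/I}\le s$. Let $\zeta_1,\dots,\zeta_I$ be independent. Each equals $1$ with probability $t-\eta/2$, equals $0$ with probability $1-t-\eta/2$, and is otherwise uniform on $(0,1)$.

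Given $\zeta$, draw the $\xi_i$ independently from Bernoulli$(\zeta_i)$. Then $\xi$ is a Bernoulli$(t)$ coalition, and

$$\mathbb E(f(\xi)-f(\zeta))^2\le\mathbb E\Big\|\sum_i(\xi_i-\zeta_i)v_i\Big\|^2\le\eta Ia^2/6.$$

By (7),

$$s^{-1}\big\|\operatorname{Cov}(\xi,f(\xi)-f(\zeta))\big\|_2\le a\sqrt{\eta I/(6s)}\le a(I/s)^{1/4}.$$

It remains to treat $\operatorname{Cov}(\xi_i,f(\zeta))$, which equals $\operatorname{Cov}(\zeta_i,f(\zeta))$. Define

$$T(x)=\mathbb E[(\zeta_1-t)\mathbf 1_{\zeta_1>x}]=\mathbb E[(\xi_1-t)\mathbf 1_{\zeta_1>x}]\in[0,s],\qquad \vartheta_i=\eta^{-1}T(\zeta_i)\mathbf 1_{0<\zeta_i<1}.$$

For every smooth $h$,

$$\mathbb E[(\zeta_i-t)h(\zeta_i)]=\int_0^1T(x)h'(x)\,dx=\mathbb E[\vartheta_ih'(\zeta_i)].$$

Also $s':=\mathbb E\vartheta_i\in[0,s]$ and $\mathbb E\vartheta_i^2\le s^2/\eta$. Let $X=\nabla F(\sum_j\zeta_jv_j)$, so that $\|X\|\le1$. Applying the identity conditionally on the other coordinates gives

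$$\operatorname{Cov}(\zeta_i,f(\zeta))=\mathbb E[\vartheta_i\langle X,v_i\rangle]=s'\langle\mathbb EX,v_i\rangle+\langle b_i,v_i\rangle,\qquad b_i=\mathbb E[(\vartheta_i-s')X].$$

By (7), $\sum_i\|b_i\|^2\le s^2/\eta$. The vector $(s^{-1}\langle b_i,v_i\rangle)_i$ therefore has norm at most $a/\sqrt\eta=a(I/s)^{1/4}$. Take $g=(s'/s)\,\mathbb EX$. ∎

**Lemma 4.** *With an absolute constant $C$, we have $\|f(\xi)-\mathbb Ef(\xi)\|_{L^4}\le CB$, where*

$$B=\sqrt{t\|G\|_{\rm op}}+a(tI)^{1/4}+a .$$

*Proof.* Let $A\subset\{0,1\}^I$ have probability $e^{-y}>0$. Under the law conditioned on $A$, let $t+\delta_i$ be the probability that coordinate $i$ equals one, given the previous coordinates. With independent uniform variables $R_i$, define successively

$$\tilde\xi_i=\mathbf 1\{R_i\le t+\delta_i\},\qquad \xi_i=\mathbf 1\{R_i\le t\}.$$

Then $\tilde\xi$ has the conditioned law, and $\xi$ has the unconditioned law.

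The relative entropy between Bernoulli laws satisfies $\mathrm{kl}(t+\delta\,\|\,t)\ge\delta^2/(2(t+|\delta|))$, because the second derivative of $q\mapsto\mathrm{kl}(q\|t)$ is at least $1/q$. The chain rule gives $\mathbb E\sum_i\mathrm{kl}(t+\delta_i\|t)=y$. Hence

$$\mathbb E\sum_i\delta_i^2\mathbf 1_{|\delta_i|\le t}\le4ty,\qquad\mathbb E\sum_i|\delta_i|\mathbf 1_{|\delta_i|>t}\le4y .$$

In particular, $\mathbb E\sum_i|\delta_i|\le\sqrt{4tIy}+4y$.

The variables $\tilde\xi_i-\xi_i-\delta_i$ are martingale differences with conditional variance at most $|\delta_i|$. Split $\sum_i(\tilde\xi_i-\xi_i)v_i$ into the small drifts, the large drifts and the martingale. This gives

$$\mathbb E[f\mid A]-\mathbb Ef\le\sqrt{4ty\|G\|_{\rm op}}+4ay+a\big(\sqrt{4tIy}+4y\big)^{1/2}\le CB(1+y).$$

Taking $A=\{f-\mathbb Ef\ge r\}$ yields $\mathbb P(A)\le e^{1-r/(CB)}$. Apply the same argument to $-f$ and integrate the tails. ∎

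**Lemma 5.** *Suppose that a probe $W_t$ has conditional mean $m_t$ given the data, has cost at most $3t$, and satisfies $\|W_t\|_*\le\omega(t)$, where $\omega$ is positive and integrable on $(t_0,1)$. Put*

$$\Omega=\int_{t_0}^1\omega(t)\sqrt t\,dt,\qquad\nu(t)=\frac{16\,\Omega\,\omega(t)}{\varepsilon^2\sqrt t}.$$

*Then $\hat\varphi=\sum_{t\in\mathcal T}W_t/\nu(t)$ satisfies $\|\hat\varphi-\int_{t_0}^1m_t\,dt\|_*\le\varepsilon/4$ and has cost at most $48\,\Omega^2/\varepsilon^2$.*

*Proof.* Given the data, $\hat\varphi$ is a compound Poisson sum. Its mean is $\int m_t\,dt$, and its total variance is $\int\mathbb E[\|W_t\|_2^2\mid\text{data}]\,\nu(t)^{-1}dt$. The squared error is thus at most $\int\omega^2/\nu=\varepsilon^2/16$. The cost is at most $\int3t\,\nu(t)\,dt=48\,\Omega^2/\varepsilon^2$. ∎

### A.2 Proof of Theorem 1

Let $k\ge\kappa^2$. Lemma 3, applied to a multiple of $F_t$, gives $g_t$ with $\|g_t\|\le6\sigma/k$ and

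$$I\|\mu_t(f_t)-V^\top g_t\|_2^2\le\frac{C\sigma^2\kappa}{t^2\sqrt{k(1-t)}}.$$

By (7) and (8),

$$\|\mu_t(u-f_t)\|_*^2\le\frac Is\,\mathbb E\Delta(\xi)\le\frac{C\sigma^2}{t^2(1-t)}\Big(ke^{-ck/\kappa}+\frac1{\bar n}\Big).$$

Since $k\ge\kappa^2$, we have $ke^{-ck/\kappa}\le C\kappa^2/k\le C\kappa/\sqrt k$. Therefore

$$\|\mu_t(u)-V^\top g_t\|_*\le\frac{C\sigma}{t\sqrt{1-t}}\Big(\frac{\sqrt\kappa}{(tI)^{1/4}}+\frac1{\sqrt{\bar n}}\Big).\tag{9}$$

We may replace $g_t$ by the minimizer of the left side over the ball of radius $6\sigma/k$ in the span of the $v_i$. This minimizer is unique and continuous in $t$. Integrating (9) over $(K/I,1)$ gives (3) with $g=\bar n^{-1}\int_{K/I}^1g_t\,dt$, whose norm is at most $6\sigma\log(I/K)/N$. ∎

### A.3 Proof of Theorem 2

**Bias.** Given the data, the probe (4) has mean $P_t\mu_t(u)$. The coordinates of $\mu_t(u)$ lie in $[-1,1]$, so omitting $(0,t_0)$ contributes an error of at most $It_0=\varepsilon/4$.

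For $t>t_1$ we have $k>K\ge\kappa^2$ and $\|(\mathrm{Id}-P_t)V^\top\|_{\rm op}^2\le\theta_tI$. Thus

$$\|(\mathrm{Id}-P_t)\mu_t(u)\|_*\le\|\mu_t(u)-V^\top g_t\|_*+6\sigma\sqrt{\theta_t}/t .$$

The last term integrates to at most $\varepsilon/4$. By (9), the first term integrates to at most $\varepsilon/4$, provided $C_1$ and the constant in (5) are large enough. Lemma 5 adds a further $\varepsilon/4$, so the total error is at most $\varepsilon$. It remains to find $\omega$ and to bound $\Omega$. Note that (5) implies $\bar n\ge\sigma^2/\varepsilon^2\ge1$.

**Part (i).** Let $R(S,S')=\mathbb E_{\rm data}(u(S)-u(S'))^2$. Then

$$R(S,S')\le3(f_t(S)-f_t(S'))^2+3\Delta(S)+3\Delta(S').\tag{10}$$

For $k\ge1$, Lemmas 2 and 4 and the bounds (6) give

$$\|R(\xi,\xi')\|_{L^2}\le C\rho(k),\qquad\rho(k):=\sigma^2\big(k^{-1}+\kappa k^{-3/2}+e^{-ck/\kappa}\big).$$

Suppose that the diagonal entries of $P_t$ are at most $r/I$. Independent centered vectors satisfy

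$$\mathbb E\Big\|\sum_i Y_i\Big\|^4\le3\Big(\sum_i\mathbb E\|Y_i\|^2\Big)^2+\sum_i\mathbb E\|Y_i\|^4 .$$

So, for $k\ge1$,

$$\mathbb E\|P_t(\xi-\xi')\|_2^4\le12s^2r^2+2sr^2/I\le14s^2r^2/(1-t).$$

By Cauchy–Schwarz,

$$\|W_t\|_*^2\le\frac{CIr\,\rho(k)}{t(1-t)^{3/2}}.\tag{11}$$

For $t\le t_1$ we take $r=I$. In this case (11) also holds for $k<1$, since then $\rho(k)\ge1$, while $|u(\xi)-u(\xi')|\le1$ gives $\|W_t\|_*^2\le I^2/(2s)$.

For $t>t_1$ we have $P_t\preceq G/(\theta_tI)$, so we may take $r=a^2/\theta_t$. Also $\rho(k)\le C\sigma^2/k$, because $k\ge\kappa^2$.

We can therefore define $\omega$ by

$$\omega(t)\sqrt t=\frac{C}{(1-t)^{3/4}}\times\begin{cases}I\sqrt{\rho(tI)},&t\le t_1,\\[2pt] \sqrt\kappa\,\sigma^2\varepsilon^{-1}t^{-3/4},&t>t_1.\end{cases}$$

SP-Shapley uses the corresponding intensity $\nu$ of Lemma 5.

The scales $t>t_1$ contribute at most $C\sqrt\kappa\sigma^2/\varepsilon$ to $\Omega$. The scales $t\le t_1$ contribute at most

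$$C\int_0^K\sqrt{\rho(k)}\,dk\le C\sigma\big(\sqrt K+\sqrt\kappa K^{1/4}+\kappa\big)\le C\kappa\sigma^3/\varepsilon^2 .$$

This also covers the case $t_1=1$. There $K>I/2$, and since $\rho$ is decreasing, the range $t>1/2$ contributes at most $C\int_0^{I/2}\sqrt\rho$. Lemma 5 now gives the cost in (i).

If $\hat G$ replaces $G$, the bound on the diagonal of $P_t$ is unchanged, and $\|(\mathrm{Id}-P_t)V^\top\|_{\rm op}^2\le(\theta_t+\gamma)I$. This proves the claim that follows Theorem 2.

**Part (ii).** Here $t_1=K/I\le1/2$. We remove the term $k^{-1}$ from $\rho$ by comparing coalitions of similar composition.

*Step 1: clusters.* Let $E$ be the span of the eigenvectors of $\sum_iv_i\otimes v_i$ with eigenvalue above $a^2I/(4K^2)$. This operator has trace at most $a^2I$, so $\dim E\le4K^2$. Partition the ball of radius $a$ in $E$ into $M\le(9K)^{4K^2}$ cells of diameter at most $a/(2K)$. Cluster the owners according to the cell that contains the projection of $v_i$. This construction uses only $G$.

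Let $w_i$ be $v_i$ minus the mean of its cluster, and let $H$ be the Gram matrix of the $w_i$. Consider the map $x\mapsto\sum_ix_iw_i$. Its component in $E$ has norm at most $a\sqrt I/(2K)$, by the diameter bound. Its component in $E^\perp$ obeys the same bound, by the definition of $E$. Hence

$$\|H\|_{\rm op}\le a^2I/K^2,\qquad\operatorname{tr}H\le a^2I.\tag{12}$$

*Step 2: the probe.* Let $Q$ be the orthogonal projector onto the vectors that are constant on clusters. Let $\xi''$ be obtained from $\xi$ by a uniformly random permutation within each cluster. For $t\le t_1$, use

$$W_t=\frac{u(\xi)-u(\xi')}{2s}\,Q(\xi-\xi')+\frac{u(\xi)-u(\xi'')}{2s}\,(\xi-\xi'').$$

The pair $(\xi,\xi'')$ is exchangeable, and $\mathbb E[\xi''\mid\xi]=Q\xi$. Given the data, the two terms therefore have means $Q\mu_t(u)$ and $(\mathrm{Id}-Q)\mu_t(u)$. The bias is unchanged, and the probe costs at most $3t$. The squared $\|\cdot\|_*$ norm of the first term is at most $IM/(2s)$.

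*Step 3: the second term.* Let $k\ge1$, and write $S,S''$ for the coalitions $\xi,\xi''$. Within each cluster, match $S\setminus S''$ with $S''\setminus S$ uniformly at random. This produces $\ell\le|S|$ unordered pairs $\{i,j\}$.

Condition on these pairs and on $S\cap S''$. Exchanging the two members of a pair preserves the probability of the configuration. So $S$ takes one member of each pair by independent fair choices, and $S''$ takes the other. Let $\Gamma$ be the Gram matrix of the $\ell$ differences $v_i-v_j=w_i-w_j$. Lemma 4, applied to the $\ell$ fair choices, bounds the conditional expectation of $(f_t(S)-f_t(S''))^4$ by

$$C(\sigma/k)^4\big(\|\Gamma\|_{\rm op}^2+a^4\ell+a^4\big).$$

Writing $H_S$ for a principal submatrix, we have

$$\|\Gamma\|_{\rm op}\le2\|H_S\|_{\rm op}+2\|H_{S''}\|_{\rm op},\qquad\|H_S\|_{\rm op}\le4a^2+\Big(\sum_{i\ne j\in S}H_{ij}^2\Big)^{1/2}.$$

By (12), the sum has expectation at most $t^2\|H\|_{\rm op}\operatorname{tr}H\le a^4k^2/K^2\le a^4$. Thus $\mathbb E\|\Gamma\|_{\rm op}^2\le Ca^4$. Combining this with (8) and (10) gives

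$$\|R(\xi,\xi'')\|_{L^2}\le C\tilde\rho(k),\qquad\tilde\rho(k):=\sigma^2\big((\bar nk)^{-1}+\kappa k^{-3/2}+e^{-ck/\kappa}\big).$$

Now $\|\xi-\xi''\|_2^2\le2|S|$ and $\mathbb E|S|^2\le2k^2$. By Cauchy–Schwarz, the squared $\|\cdot\|_*$ norm of the second term is at most $CI^2\tilde\rho(k)/t$. For $k<1$, the same bound follows from $R\le1\le\tilde\rho(k)$ and $\mathbb E|S|=k$.

*Step 4: the cost.* For $t\le t_1$ we may now take $\omega(t)\sqrt t=CI\,(M/I+\tilde\rho(tI))^{1/2}$. These scales contribute to $\Omega$ at most

$$CK\sqrt{M/I}+C\sigma\big(\sqrt{K/\bar n}+\sqrt\kappa K^{1/4}+\kappa\big)\le C\kappa\sigma^2/\varepsilon,$$

where we used $I\ge MK^2$ and $\bar n\ge\sigma^2/\varepsilon^2$. The scales $t>t_1$ are treated as in part (i). Lemma 5 gives a cost of at most $C\kappa^2\sigma^4/\varepsilon^4$. ∎

### A.4 Proof of Corollary 3

By Jensen's inequality, the hypothesis implies H2. Keep $\bar u$, $f_t$ and $\beta$ as in the Poisson model, and let $u$ now be the game with fixed sizes. The error analysis in Sections A.2 and A.3 uses the law of the data only through (8), and the costs are unchanged. It therefore suffices to prove (8) with $n_*$ in place of $\bar n$.

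Fix a nonempty $S$, and put

$$m=n_S,\qquad p_S=\sum_{i\in S}\frac{n_i}mp_i,\qquad\kappa_S=\sum_{i\in S}\frac{n_i}m\int\Big(\frac{dp_i}{dp_S}\Big)^2dp_S=\sum_{i\in S}\int\frac{v_i}{v_S}\,dp_i\ \ge1 .$$

List the points of $D_S$ in uniformly random order. Given the first $j$ points and their owners, the law of the next point is the average of the $p_i$ over the $m-j$ remaining owner labels. These labels form a sample without replacement. The expected $\chi^2$ divergence of this law from $p_S$ is therefore at most $\kappa_S/(m-j)$.

By the chain rule, convexity and $\mathrm{KL}\le\chi^2$, the list has relative entropy at most $\kappa_S\log(em)$ with respect to $p_S^{\otimes m}$. A Poisson$(m)$ variable equals $m$ with probability at least $1/(e\sqrt m)$. Hence $D_S$ has relative entropy at most $2\kappa_S\log(eN)$ with respect to $\Pi_{mp_S}$.

The variational inequality $\mathbb E_PX\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^X$ now gives

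$$\mathbb E(u(S)-\bar u(S))^2\le3\sigma^2\kappa_S\log(eN)/n_S .$$

Splitting the integrals according to whether $v_S\ge k/2$ gives $\kappa_S\le|S|(2\tau\kappa/k+\kappa\beta(S))$. Treat the cases $\beta(S)\le1/2$ and $\beta(S)>1/2$ as in Lemma 2, and use $n_*\ge1$. We obtain

$$\Delta(S)\le C\sigma^2\Big(1+\frac{|S|}k\Big)\Big(\beta(S)+\frac1{n_*k}\Big).$$

For $k\ge1$, the factor $1+|S|/k$ has bounded $L^4$ norm, and $\|\beta\|_{L^4}\le e^{-k/(32\tau\kappa)}$. Hölder's inequality gives the required form of (8). ∎

### A.5 Proof of Theorem 4

We hide a vector $\alpha\in[-1,1]^I$ in the score. The Shapley values will nearly determine $\alpha$, while each training reveals at most one linear form in it. In this section $k$ is as in Theorem 4, and all constants $C$ are absolute.

*Step 1: the market.* Let $b=\lceil I/\kappa\rceil$, and let the data space be $\{z\in\{0,1\}^I:\sum_iz_i=b\}$. Let $p_i$ be uniform on $\{z_i=1\}$. Then $\bar p$ is uniform and $dp_i/d\bar p\le I/b\le\kappa$.

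Put $\pi_0=(b-1)/(I-1)\le4/(3\kappa)\le2/3$, and define

$$y(z)=\frac{z-\pi_0\mathbf 1}{1-\pi_0}.$$

Under $p_j$, the mean of $y$ is the $j$-th basis vector. The sum $\sum_iy_i(z)$ is constant, so it equals one. Under $p_j$, the coordinates $(z_i)_{i\ne j}$ are exchangeable Bernoulli$(\pi_0)$ variables with a fixed sum, so their covariance matrix has norm at most $2\pi_0$. Hence, for all $h\in\mathbb R^I$,

$$\mathbb E_{p_j}\langle h,y\rangle^2\le h_j^2+24\|h\|_2^2/\kappa.\tag{13}$$

For any multiset $D$, let $X(D)=n^{-1}\sum_{z\in D}y(z)$. Then $\sum_iX_i(D)=|D|/n$.

*Step 2: the scores.* Fix three smooth functions from $\mathbb R$ to $[0,1]$ with bounded derivatives:

- $\psi$ vanishes on $(-\infty,1/4]$ and equals one on $[3/4,\infty)$;
- $\varrho$ vanishes at $0$ and $1$ and equals one on $[1/4,3/4]$;
- $\chi$ is supported in $[1,2]$ and equals one on $[5/4,7/4]$.

Put $\delta=10^{-4}$. Choose absolute constants $\Lambda\ge1$ and $I_0\ge16$ with $6/\Lambda^2+I_0^{-1/2}\le\delta$, and set $A=4\Lambda\varepsilon/(\delta\sqrt k)$. With $J(x)=\sum_i\varrho(x_i)^2$, define

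$$\Phi_\alpha(x)=\frac12+A\,\chi\Big(\frac{\sum_ix_i}k\Big)\Big(1-\psi\Big(\frac{J(x)}{\sqrt k}\Big)\Big)\sin\Big(\frac{\sum_i\alpha_i\psi(x_i)}{\Lambda\sqrt k}\Big),\qquad U_\alpha(D)=\Phi_\alpha(X(D)).$$

*Step 3: these scores satisfy H2.* The gradient of $\Phi_\alpha$ vanishes unless $\sum_ix_i\le2k$ and $J(x)\le\sqrt k$. Moreover $\|\nabla J\|_2^2\le CJ$, and at most $J(x)$ coordinates have $\psi'(x_i)\ne0$. Therefore

$$\nabla\Phi_\alpha(x)=h_0\mathbf 1+h,\qquad|h_0|\le CA/k,\qquad\|h\|_2\le CAk^{-1/4}.$$

Let $\lambda=n\sum_jx_jp_j$ with $x\in[0,1]^I$, and let $X=X(\Pi_\lambda)$. Then $\mathbb EX=x$ and $\mathbb E\|X-x\|_2^2=O(1/n)$. Since $\Phi_\alpha$ has bounded second derivatives,

$$n\big(\Phi_\alpha(X+y/n)-\Phi_\alpha(X)\big)=\langle\nabla\Phi_\alpha(x),y\rangle+O(\|X-x\|_2+1/n).$$

The implied constants do not depend on $x$, $\alpha$ or $n$. By (1), (13) and $\langle\mathbf 1,y\rangle=1$, for $k\ge1$ and uniformly in $x$ and $\alpha$ as $n\to\infty$,

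$$\begin{aligned}|\lambda|\operatorname{Var}U_\alpha(\Pi_\lambda)&\le\Big(\sum_ix_i\Big)\sum_jx_j\,\mathbb E_{p_j}\langle\nabla\Phi_\alpha(x),y\rangle^2+o(1)\\&\le CA^2\big(\sqrt k+k^{3/2}/\kappa\big)+o(1)\\&\le C\varepsilon^2\big(1+\sqrt k/\kappa\big)+o(1).\end{aligned}$$

Choose first $c_1$ and then $c_0$ small enough. Then $k\ge4$, $A\le1/2$ and $C\varepsilon^2(1+\sqrt k/\kappa)\le\sigma^2/2$. For large $n$, every $U_\alpha$ is thus a score satisfying H2.

*Step 4: the values reveal $\alpha$.* As $n\to\infty$, the game $S\mapsto U_\alpha(D_S)$ converges in $L^1$, uniformly in $\alpha$, to

$$w(S)=\frac12+A\,\chi(|S|/k)\sin\Big(\frac{\alpha(S)}{\Lambda\sqrt k}\Big),\qquad\alpha(S)=\sum_{i\in S}\alpha_i .$$

We use the following identity from [8]. If $S_m$ is a uniformly random $m$-subset of $[I]\setminus\{i,j\}$, then

$$\varphi_i(w)-\varphi_j(w)=\frac1{I-1}\sum_{m=0}^{I-2}\mathbb E\big[w(S_m\cup\{i\})-w(S_m\cup\{j\})\big].$$

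The interval $[5k/4,7k/4]$ contains at least $k/4$ integers, all below $I$. So

$$\gamma:=\frac{A}{\Lambda\sqrt k\,(I-1)}\sum_{m=0}^{I-2}\chi\Big(\frac{m+1}k\Big)\ge\frac{A\sqrt k}{4\Lambda I}=\frac\varepsilon{\delta I}.$$

Draw $\alpha$ uniformly from $[-1,1]^I$, independently of the data. By the mean value theorem, each difference of sines above equals $(\alpha_i-\alpha_j)/(\Lambda\sqrt k)$ times a cosine. That cosine is within $(\alpha(S_m)^2+1)/(\Lambda^2k)$ of one. For $m\le2k$, this quantity has mean at most $3/\Lambda^2$. Therefore

$$\mathbb E\big|\varphi_i(w)-\varphi_j(w)-\gamma(\alpha_i-\alpha_j)\big|\le6\gamma/\Lambda^2 .$$

Since $\sum_j\varphi_j(w)=w([I])-w(\varnothing)=0$, averaging over $j$ gives

$$\mathbb E|\varphi_i(w)/\gamma-\alpha_i|\le6/\Lambda^2+I^{-1/2}\le\delta .$$

Let $\hat\alpha$ be $\hat\varphi/\gamma$ with each coordinate truncated to $[-1,1]$. For large $n$, the accuracy of the procedure gives $\mathbb E\|\hat\alpha-\alpha\|_1\le3\delta I$, and hence $\mathbb E\|\hat\alpha-\alpha\|_2^2\le6\delta I$. By Markov's inequality,

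$$\mathbb P\big(\|\hat\alpha-\alpha\|_2^2\le I/400\big)\ge3/4.\tag{14}$$

*Step 5: counting trainings.* A training on fewer than $kn$ points returns $1/2$. Call any other training *large*. A large training on $D$ returns a known function of the single linear form $\sum_i\alpha_i\psi(X_i(D))$.

Stop the procedure, and declare failure, if it requests more than $I/2$ large trainings. The stopped procedure makes at most $I/2$ adaptive linear measurements of $\alpha$. Call it successful if it halts with $\|\hat\alpha-\alpha\|_2^2\le I/400$.

Suppose first that $\alpha$ is standard Gaussian. Given the data, the internal randomness and the measurements, $\alpha$ is then a standard Gaussian on an affine subspace of dimension $d\ge I/2$. For $Z\sim\mathcal N(0,\mathrm{Id}_d)$ and any $z\in\mathbb R^d$,

$$\mathbb P\big(\|Z-z\|_2^2\le I/400\big)\le e^{I/4}\,\mathbb Ee^{-100\|Z-z\|_2^2}\le e^{I/4}\,201^{-d/2}\le(e/201)^{I/4}.$$

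The uniform density on $[-1,1]^I$ is at most $(\pi e/2)^{I/2}$ times the Gaussian density. Under the uniform law, the success probability is therefore at most

$$(\pi e/2)^{I/2}(e/201)^{I/4}\le4^{-I/4}\le1/4 .$$

Comparing with (14), the original procedure makes more than $I/2$ large trainings with probability at least $1/2$. For some $\alpha$, their expected number is thus at least $I/4$. Each of them costs at least $kn/N=k/I$, so the total cost is at least $k/4$. ∎
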